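# A Short Proof of Adaptivity for the Cai–Low–Ma Confidence Band

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Low and Ma (2014) introduced a wavelet confidence band whose width adapts over Lipschitz classes of smoothness $\beta\in[\beta_0,2\beta_0]$, and for which both the set of noncovered points and the relative excess mass are small. We give a short, self-contained proof of their main theorem for the same band. Both coverage properties are deduced from one $L_1$ estimate, and no extreme value theory is used. The conclusion is also stronger: both measures of miscoverage are $O((\log n)^{-1/4})$ with probability tending to one.

**Keywords:** Adaptive confidence band, average coverage, excess mass, noncovered points, nonparametric regression, wavelets.

**AMS subject classifications:** Primary 62G15; secondary 62G08.

## 1 Introduction

An estimator can adapt to the unknown smoothness of a function, but a confidence band that must contain the whole function cannot (Low, 1997; Genovese and Wasserman, 2008). One response is to shrink the parameter space, for example to the self-similar functions of Giné and Nickl (2010) and Bull (2012). Another, going back to Wahba (1983), is to ask for coverage at most points only. Cai, Low and Ma (2014), henceforth CLM, developed an adaptation theory of the second kind. This paper simplifies the proof of their main result.

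The observations are

$$y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

where the $\epsilon_i$ are independent $N(0,1)$ variables. As in CLM (Sections 2 and 5), $\sigma$ is known, $n=2^J$ and $f$ is periodic. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The Lipschitz class $\Lambda(\beta,M)$ consists of the 1-periodic functions with

$$|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le M|x-y|^{\beta-\lfloor\beta\rfloor}\quad\text{for all }x,y.$$

### 1.1 Two Measures of Miscoverage

For a band $CB=[\hat f-\hat w,\hat f+\hat w]$ of constant width, the set of noncovered points and the relative excess mass are

$$N(CB,f)=\{x\in[0,1]:|f(x)-\hat f(x)|>\hat w\},\qquad RE(CB,f)=\frac1{2\hat w}\int_0^1(|f-\hat f|-\hat w)_+ .$$

Write $|N(CB,f)|$ for Lebesgue measure, and fix $\beta_0>1/4$, $M_0>1$ and $\alpha\in(0,1)$. Theorem 1 of CLM concerns the band recalled in Section 2. It states that, simultaneously for $\beta\in[\beta_0,2\beta_0]$ and $M\in[1,M_0]$, the expected width over $\Lambda(\beta,M)$ is of the minimax order, and that

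$$|N(CB,f)|\le C(\log n)^{-\frac{\beta_0}{2(4\beta_0+1)}},\qquad RE(CB,f)\le C(\log n)^{-\frac{\beta_0}{4\beta_0+1}} \tag{1}$$

each hold with asymptotic probability at least $1-\alpha$, uniformly over the class.

The proof in CLM is the only one we know. It controls the noise by the Gumbel limit theorem of Bull (2013), which rests on the theory of cyclostationary Gaussian processes. It then treats the two bounds in (1) separately. Each has its own family of alternatives, its own proposition on the power of the tests, and its own partition of the resolution levels, into three and five ranges respectively.

### 1.2 A Common Reduction

Suppose that, for some function $v$ and some $0<\delta\le\hat w$,

$$|f-\hat f|\le\hat w-\delta+|v|\quad\text{on }[0,1]. \tag{2}$$

Then $|v|>\delta$ at every noncovered point, and the excess is everywhere at most $|v|$. Hence

$$\max\{|N(CB,f)|,\ RE(CB,f)\}\le\|v\|_1/\delta. \tag{3}$$

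The half-width of the CLM band is an allowance for bias plus an allowance for the supremum of the noise. In $L_1$, the noise is smaller than its allowance by a factor of order $\sqrt{\log n}$. We therefore put all of the noise into $v$, which frees its allowance to serve as the margin $\delta$. This removes both the Gumbel limit and the separate analysis of noncovered points. It remains to bound in $L_1$ the part of the bias that exceeds the bias allowance, and this comes down to geometric series.

Several ingredients have earlier sources. Markov's inequality is the standard way to turn a confidence ball into a band with average coverage; see Wasserman (2006, Section 5.8) and CLM (Section 3.2). That conversion inflates the radius and produces a different band. Clipping the wavelet coefficients at their null bounds and summing the overshoots in $L_1$ is taken from CLM's treatment of excess mass. Using the data up to about twice the estimation level, and the minimal smoothness beyond it, is familiar from adaptive confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013).

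### 1.3 Organization of the Paper

Section 2 recalls the band and Section 3 states the theorem. Section 4 comments on its scope. All proofs are in Section 5. They use only textbook facts about wavelets, Hoeffding's inequality and Gaussian concentration.

## 2 Construction of the Confidence Band

The construction is that of CLM, in lightly changed notation. Throughout,

$$L=\log n,\qquad \sigma_n=\sigma n^{-1/2},\qquad \lambda=\sigma_n\sqrt{2L},\qquad \omega_j=2^{j/2}\lambda .$$

### 2.1 Wavelet Preliminaries

Let $\phi$ and $\psi$ be the bounded, compactly supported father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$ and $\psi\in C^s$ for an integer $s>2\beta_0$. We use the following standard facts (Daubechies, 1992, Chapter 5 and Section 9.3).

- The integer translates of $\phi$ sum to one.
- The function $\psi$ is orthogonal to all polynomials of degree at most $s$.
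- After periodization, $\{\phi_{Ji}:1\le i\le n\}$ and $\{1\}\cup\{\psi_{lk}:0\le l<J,\ 1\le k\le2^l\}$ are orthonormal bases of the same subspace of $L_2[0,1]$.

With $\tau_\psi=\sup_x\sum_{k\in\mathbb Z}|\psi(x-k)|$, we have

$$\Big\|\sum_k|\psi_{lk}|\Big\|_\infty\le\tau_\psi2^{l/2},\qquad \|\psi_{lk}\|_1\le2^{-l/2}\|\psi\|_1. \tag{4}$$

Put $Y=n^{-1/2}\sum_iy_i\phi_{Ji}$ and $f_n=\mathsf EY$, and define

$$\theta_{lk}=\langle f,\psi_{lk}\rangle,\qquad\bar\theta_{lk}=\langle f_n,\psi_{lk}\rangle,\qquad\hat\theta_{lk}=\langle Y,\psi_{lk}\rangle=\bar\theta_{lk}+\sigma_nz_{lk}.$$

The $z_{lk}$ are independent $N(0,1)$ variables. The projection estimator at level $j$, including its constant term, and its mean are

$$\hat f_j=\langle Y,1\rangle+\sum_{l\le j}\sum_k\hat\theta_{lk}\psi_{lk},\qquad f_j=\mathsf E\hat f_j .$$

The band involves a sufficiently large constant $c_\psi$. We allow any value with

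$$c_\psi\ge2^{2\beta_0-1}I,\qquad I=\int(|x|\vee1)^{2\beta_0}|\psi(x)|\,dx. \tag{5}$$

This includes the value proposed by CLM and every larger one (Remark 1). The next lemma collects the approximation bounds we need.

**Lemma 1.** *There is a constant $C_0\ge1$, depending only on the basis and $\beta_0$, with the following property. If $f\in\Lambda(\beta,M)$ with $\beta\in[\beta_0,2\beta_0]$, then $f\in\Lambda(\beta_0,M)$ and, for all $l<J$ and all $k$,*

$$\|f-f_n\|_\infty\le C_0Mn^{-(\beta_0\wedge1)}, \tag{6}$$

$$|\bar\theta_{lk}|\le C_0M2^{-(\beta+1/2)l}, \tag{7}$$

$$|\theta_{lk}|\le2^{-\beta_0}c_\psi M2^{-(\beta_0+1/2)l}. \tag{8}$$

### 2.2 Selection of the Projection Level

Let $j^{\min}$ and $j^{\max}$ be the largest integers with

$$2^{j^{\min}}\le\Big\lceil(2/\lambda^2)^{\frac1{4\beta_0+1}}\Big\rceil,\qquad2^{j^{\max}}\le\Big\lceil(2c_\psi^2M_0^2/\lambda^2)^{\frac1{2\beta_0+1}}\Big\rceil, \tag{9}$$

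and let $\mathcal J=\{j^{\min},\dots,j^{\max}\}$. For $j\in\mathcal J$ and $j\le l<J$, consider the hypothesis

$$H_{jl}:\ \max_k|\bar\theta_{lk}|\le c_{jl},\qquad\text{where }c_{jl}=\lambda^{l/j}.$$

Its test uses the standardized bound $c=c_{jl}/\sigma_n$, a threshold $t$ and a margin $r$. These three numbers depend on $(j,l)$, and

$$(t,r)=\begin{cases}\Big(c+\sqrt{l/2},\ \ \tfrac12\big(c+\sqrt{5L/2}\big)\sqrt{L2^{-l}}\Big),&c>L^{-1/2},\\[2mm]\Big(1,\ \ \sqrt{(1+c^2)L2^{-l}}\Big),&c\le L^{-1/2}.\end{cases} \tag{10}$$

Let $p$ and $\Phi$ be the standard normal density and distribution function. For $X\sim N(a,1)$, set

$$\mu(a;t)=\mathsf E|X|1\{|X|>t\}=p(t+a)+p(t-a)+a[\Phi(t+a)-\Phi(t-a)]. \tag{11}$$

With $X_{lk}=\hat\theta_{lk}/\sigma_n$, the hypothesis $H_{jl}$ is accepted when both

$$\max_k|X_{lk}|\le(\sqrt2+\sqrt3)\sqrt L\quad\text{and}\quad T_{jl}:=2^{-l}\sum_k|X_{lk}|1\{|X_{lk}|>t\}\le\mu(c;t)+r. \tag{12}$$

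The selected level $\hat j$ is the smallest $j\in\mathcal J$ for which $H_{jl}$ is accepted for all $j\le l<J$. If there is none, $\hat j=j^{\max}$.

### 2.3 Width of the Band

Assumption (W) of CLM requires $\sigma_\psi^2(x)=\sum_{k\in\mathbb Z}\psi(x-k)^2$ to have a unique maximizer $x_0\in[0,1)$, with $(\sigma_\psi^2)''(x_0)<0$. It provides the finite constants

$$\bar\sigma_\psi=\sigma_\psi(x_0)>0,\qquad v_\psi=-\frac{\sum_k\psi'(x_0-k)^2}{\bar\sigma_\psi\sigma_\psi''(x_0)}\ge0 .$$

Let $\gamma_n=-\log(-\log(1-\alpha/|\mathcal J|))$ and

$$A_j=\sqrt{2(j+1)\log2},\qquad B_j=A_j-\frac{\log(\pi\log2)+\log(j+1)-\frac12\log(1+v_\psi)}{2A_j}.$$

The allowances for noise and for bias at level $j$ are

$$w_j^s=\bar\sigma_\psi\sigma_n2^{(j+1)/2}(B_j+\gamma_n/A_j),\qquad w_j^b=1.01\,\tau_\psi\sum_{l=j+1}^{J-1}2^{l/2}c_{jl}.$$

The band is

$$CB=[\hat f_{\hat j}-\hat w,\ \hat f_{\hat j}+\hat w],\qquad\hat w=w^s_{\hat j}+w^b_{\hat j}. \tag{13}$$

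## 3 Performance of the Confidence Band

**Theorem 1.** *Let the basis satisfy Assumption (W), and fix $\beta_0>1/4$, $M_0>1$ and $\alpha\in(0,1)$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, $\beta\in[\beta_0,2\beta_0]$, $M\in[1,M_0]$ and $f\in\Lambda(\beta,M)$, the band (13) satisfies*

$$\mathsf E_f(2\hat w)\le CM^{\frac1{2\beta+1}}\Big(\frac{\sigma^2\log n}n\Big)^{\frac\beta{2\beta+1}} \tag{14}$$

*and*

$$P_f\Big(\max\{|N(CB,f)|,\ RE(CB,f)\}\le C(\log n)^{-1/4}\Big)\ge1-n^{-1/5}. \tag{15}$$

*The constants depend only on the basis, $c_\psi$, $\beta_0$, $M_0$, $\sigma$ and $\alpha$.*

This contains Theorem 1 of CLM. Since $\beta_0/(4\beta_0+1)<1/4$, the bound in (15) is of smaller order than both bounds in (1), and the probability tends to one. For each fixed $n$ the width has a deterministic bound, so enlarging $C$ extends (14) to every $n$ for which the band is defined.

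Fubini's theorem and (15) give average coverage as well.

**Corollary 1.** *Uniformly over the same functions,*

$$\int_0^1P_f\big(|f(x)-\hat f_{\hat j}(x)|\le\hat w\big)\,dx=1-\mathsf E_f|N(CB,f)|=1-O\big((\log n)^{-1/4}\big).$$

**Remark 1.** CLM propose $c_\psi=\max\{1,c_{\beta_0}I\}$, to be enlarged if necessary. Here $c_{\beta_0}=1$ if $2\beta_0\le1$. Otherwise $c_{\beta_0}=2\beta_0(2\beta_0-1)\cdots y$, with last factor $y\in(1,2]$. Since $y\ge2^{y-1}$ and the other $2\beta_0-y$ factors are at least 2, we have $c_{\beta_0}\ge2^{2\beta_0-1}$ in both cases. Thus (5) holds for their choice.

## 4 Conclusion and Discussion

The proof uses only that $w_j^s$ is of the same order as $\omega_j$. Assumption (W) and the level $\alpha$ serve only to define this quantity. Theorem 1 therefore remains true without (W) if $w_j^s$ is replaced by any fixed positive multiple of $\omega_j$.

The Gumbel calibration is relevant to a different claim, namely coverage at every point for self-similar functions (Bull, 2012; CLM, Remark 2). We do not revisit that claim or the lower bounds of CLM, and we do not assert that the exponent $1/4$ in (15) is optimal.

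## 5 Proofs

Fix $f$ as in Theorem 1, and let $n$ be large. The meaning of "large", the generic constant $C$, and the symbols $\asymp$, $O$ and $o$ depend only on the quantities listed at the end of the theorem.

We first record some orders of magnitude. By (9),

$$2^{-(2\beta_0+1/2)j^{\min}}\asymp\lambda\asymp2^{-(\beta_0+1/2)j^{\max}}. \tag{16}$$

Thus every level between $j^{\min}$ and $J$ is of order $L$, and $J-j^{\max}\to\infty$. Also $\lambda^{1/j^{\max}}\to2^{-\beta_0-1/2}<2^{-3/4}$. Hence, for $j\in\mathcal J$ and $l\ge j$,

$$c_{jl}=\lambda(\lambda^{1/j})^{l-j}\le\lambda2^{-3(l-j)/4}. \tag{17}$$

In particular $c\le\sqrt{2L}$ in (10). Since $A_j\asymp B_j\asymp\sqrt L$ and $\gamma_n=O(\log L)$, the definitions and (17) give

$$w_j^s\asymp\omega_j,\qquad0\le w_j^b\le C\omega_j. \tag{18}$$

Finally, for $j\in\mathcal J$,

$$2^{-2\beta_0j}\le C\omega_j,\qquad J\|f-f_n\|_\infty=o(\omega_j). \tag{19}$$

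The first bound follows from (16) and $j\ge j^{\min}$. The second follows from (6), because $\omega_j\ge C^{-1}n^{-2\beta_0/(4\beta_0+1)}$ and $2\beta_0/(4\beta_0+1)<\beta_0\wedge1$ when $\beta_0>1/4$.

### 5.1 Properties of the Tests

All the probability in the argument is contained in one event.

**Proposition 1.** *Let $G$ be the event that, for all $j\in\mathcal J$ and $j\le l<J$,*

$$\max_k|z_{lk}|\le\sqrt{3L},\qquad|T_{jl}-\mathsf ET_{jl}|\le r,\qquad\|\hat f_j-f_j\|_2\le2\omega_jL^{-1/2}.$$

*Then $P_f(G^c)\le n^{-1/5}$.*

*Proof.* We use two classical inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 2.8). A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2b^2)}$. An average of $D$ independent $[0,t]$-valued variables does so with probability at most $2e^{-2Dx^2/t^2}$.

Write

$$T_{jl}=2^{-l}\sum_k|X_{lk}|-2^{-l}\sum_k|X_{lk}|1\{|X_{lk}|\le t\}.$$

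The first average is a $2^{-l/2}$-Lipschitz function of $(z_{lk})_k$. The second has independent terms in $[0,t]$. Apply the two inequalities with $x=\frac23\sqrt{L2^{-l}}$ and $x=\frac t3\sqrt{L2^{-l}}$ respectively. Outside an event of probability at most $4n^{-2/9}$,

$$|T_{jl}-\mathsf ET_{jl}|\le\tfrac13(t+2)\sqrt{L2^{-l}}\le r.$$

The last step is immediate in the second case of (10), where $t=1$. In the first case $t\ge4$ and $l<2L$, so $(t+2)/3\le t/2\le\frac12(c+\sqrt{5L/2})$.

Next, $\|\hat f_j-f_j\|_2/\sigma_n$ is the Euclidean norm of a standard Gaussian vector of dimension $D=2^{j+1}$. This norm is 1-Lipschitz with mean at most $\sqrt D$, so it exceeds $2\sqrt D$ with probability at most $2e^{-D/2}$. Note that $\sigma_n\sqrt D=\omega_jL^{-1/2}$.

Lastly, $P(|z_{lk}|>\sqrt{3L})\le2n^{-3/2}$, and there are fewer than $n$ pairs $(l,k)$. A union bound gives

$$P_f(G^c)\le2n^{-1/2}+4J^2n^{-2/9}+2J\exp(-2^{j^{\min}})\le n^{-1/5}.\qquad\blacksquare$$

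The next proposition describes what the tests do on $G$. The bound in part (ii) has the same order as the separation in Proposition 2 of CLM, but we do not use that result.

**Proposition 2.** *On $G$, the following hold for all $j\in\mathcal J$ and $j\le l<J$.*

*(i) If $H_{jl}$ is true, it is accepted.*

*(ii) If $H_{jl}$ is accepted, then*

$$2^{-l}\sum_k(|\bar\theta_{lk}|-c_{jl})_+\le C\Big\{\min(c_{jl},\,\sigma_nL^{-1/2})+\sigma_n(L2^{-l})^{1/4}\Big\}. \tag{20}$$

*Proof.* Write $\mu(a)=\mu(a;t)$ and $a_k=|\bar\theta_{lk}|/\sigma_n$. Since $\mu$ is even, $\mathsf ET_{jl}=2^{-l}\sum_k\mu(a_k)$. Differentiating (11) gives

$$\mu'(a)=t[p(t-a)-p(t+a)]+[\Phi(t+a)-\Phi(t-a)]. \tag{21}$$

Both brackets are nonnegative for $a\ge0$, so $\mu$ increases on $[0,\infty)$.

(i) If all $a_k\le c$, then $|X_{lk}|\le\sqrt{2L}+\sqrt{3L}$ and $T_{jl}\le\mathsf ET_{jl}+r\le\mu(c)+r$. This is (12).

(ii) Acceptance implies $\mathsf ET_{jl}\le\mu(c)+2r$. Suppose that $\mu'\ge\kappa>0$ on $[u,\infty)$ for some $u\ge0$. Then $\mu(a)\ge\mu(0)+\kappa(a-u)_+$ for all $a\ge0$, and averaging over $k$ gives

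$$2^{-l}\sum_k(a_k-u)_+\le\frac{\mu(c)-\mu(0)+2r}{\kappa}. \tag{22}$$

We apply this once for each case of (10).

*Case $c>L^{-1/2}$.* Take $u=c$, and put $d=t-c=\sqrt{l/2}\asymp\sqrt L$. By (11) and the tail bound $1-\Phi(d)\le p(d)/d$,

$$\mu(c)\le(2+c/d)\,p(d)\le Cp(d).$$

Also $r\le CL2^{-l/2}\le(2\pi)^{-1/2}e^{-l/4}=p(d)$, because $\frac12\log2>\frac14$ and $l\asymp L$.

For $c\le a\le t$, the first bracket in (21) gives

$$\mu'(a)\ge t\,p(t-a)(1-e^{-2ta})\ge d\,p(d)(1-e^{-2dc})\ge d\,p(d)/C,$$

since $dc\ge dL^{-1/2}$ is bounded away from zero. For $a>t$, the second bracket gives $\mu'(a)\ge\Phi(2t)-\frac12\ge\frac14\ge d\,p(d)$. Thus (22) applies with $\kappa=d\,p(d)/C$, and its right side is at most $C/d\le CL^{-1/2}$. This proves (20).

*Case $c\le L^{-1/2}$.* Now $t=1$. Take $u=c+(L2^{-l})^{1/4}\le1$. Since $p$ and $\Phi$ are Lipschitz, (21) gives $\mu'(a)\le Ca$, and so $\mu(c)-\mu(0)\le Cu^2$. Also $r\le2u^2$. For $a\ge u$,

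$$\mu'(a)\ge\Phi(1+u)-\Phi(1-u)\ge2p(2)u.$$

The right side of (22) is therefore at most $Cu$. Hence $2^{-l}\sum_ka_k\le(C+1)u$, which proves (20). $\blacksquare$

### 5.2 Proof of Theorem 1

We bound the width, then split the bias, and then apply (3).

**1°. Width.** Let $j^*$ be the smallest integer $j\ge j^{\min}$ with $C_0M2^{-(\beta+1/2)j}\le\lambda$. Then

$$2^{j^*}\le C(M/\lambda)^{2/(2\beta+1)}.$$

This follows from minimality if $j^*>j^{\min}$. If $j^*=j^{\min}$, it follows from (16), $\beta\le2\beta_0$ and $M\ge1$.

Since $C_0M\ge1$, (7) gives, for $j^*\le l<J$,

$$|\bar\theta_{lk}|\le\big(C_0M2^{-(\beta+1/2)j^*}\big)^{l/j^*}\le\lambda^{l/j^*}.$$

If $j^*\in\mathcal J$, every $H_{j^*l}$ is thus true, and $\hat j\le j^*$ on $G$ by Proposition 2(i). If $j^*>j^{\max}$, then $\hat j\le j^*$ trivially. To handle $G^c$, note that by (16),

$$\omega_{j^{\max}}/\omega_{j^{\min}}\le Cn^{\frac{\beta_0}{(2\beta_0+1)(4\beta_0+1)}}\le Cn^{1/6}.$$

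Now (18) and Proposition 1 yield

$$\mathsf E_f\hat w\le C\omega_{j^*}+Cn^{-1/5}\omega_{j^{\max}}\le C\omega_{j^*}\le CM^{\frac1{2\beta+1}}\lambda^{\frac{2\beta}{2\beta+1}},$$

which is (14).

**2°. Bias.** Fix an outcome in $G$ and write $j=\hat j$. We construct a function $h$ with

$$\|f-f_j-h\|_\infty\le w_j^b+\tfrac12w_j^s,\qquad\|h\|_1\le C\omega_jL^{-1/4}. \tag{23}$$

The starting point is the identity

$$f-f_j=(f-f_n)+\sum_{l=j+1}^{J-1}\sum_k\bar\theta_{lk}\psi_{lk}. \tag{24}$$

Suppose first that $j<j^{\max}$, so that every $H_{jl}$ was accepted. Let $m=\min(2j+K,J-1)$, where $K$ is a positive integer. By (4), (7) applied with $\beta_0$, and (19), the levels $l>m$ in (24) contribute at most

$$C\sum_{l>2j+K}2^{-\beta_0l}\le C2^{-\beta_0K}\omega_j$$

in supremum norm. By (18), we can fix a constant $K$ for which this is at most $w_j^s/4$. By (19), also $\|f-f_n\|_\infty\le w_j^s/4$.

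Define

$$h=\sum_{l=j+1}^m\sum_k\operatorname{sgn}(\bar\theta_{lk})\,(|\bar\theta_{lk}|-c_{jl})_+\,\psi_{lk}.$$

After $h$ is subtracted from the double sum in (24), its coefficients at levels $j<l\le m$ are at most $c_{jl}$ in absolute value. By (4), these levels contribute at most $w_j^b$. This proves the first part of (23).

For the second part, use (17) and $\min(x,y)\le x^{3/4}y^{1/4}$ to bound the two terms in (20):

$$\min(c_{jl},\sigma_nL^{-1/2})\le\lambda L^{-1/4}2^{-9(l-j)/16},\qquad\sigma_n(L2^{-l})^{1/4}\le\lambda L^{-1/4}2^{-l/4}.$$

Then (4) and Proposition 2(ii) give

$$\|h\|_1\le C\lambda L^{-1/4}\sum_{l=j+1}^m2^{l/2}\big(2^{-9(l-j)/16}+2^{-l/4}\big)\le C\lambda L^{-1/4}\big(2^{j/2}+2^{m/4}\big)\le C\omega_jL^{-1/4},$$

since $9/16>1/2$ and $m\le2j+K$.

Suppose now that $j=j^{\max}$. The tests need not have accepted, but $h=0$ suffices. Maximality of $j$ in (9) gives $2^{-\beta_0}c_\psi M_02^{-(\beta_0+1/2)j}\le\lambda$. By (8) and (4), it follows that

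$$2^{l/2}|\bar\theta_{lk}|\le\omega_j2^{-\beta_0(l-j)}+\|\psi\|_1\|f-f_n\|_\infty .$$

Insert this in (24) and use (4) and (19) to obtain

$$\frac{\|f-f_j\|_\infty}{\omega_j}\le\frac{\tau_\psi}{2^{\beta_0}-1}+o(1).$$

On the other hand, $\sqrt2\,\lambda^{1/j}\to2^{-\beta_0}$ and $J-j\to\infty$, so

$$\frac{w_j^b}{\omega_j}=1.01\,\tau_\psi\sum_{i=1}^{J-1-j}\big(\sqrt2\,\lambda^{1/j}\big)^i\longrightarrow\frac{1.01\,\tau_\psi}{2^{\beta_0}-1}.$$

Hence $\|f-f_j\|_\infty\le w_j^b$ for large $n$, and (23) holds.

**3°. Coverage.** Still on $G$, put $v=h+f_j-\hat f_j$. By (23) and the definition of $G$,

$$|f-\hat f_j|\le\hat w-\tfrac12w_j^s+|v|,\qquad\|v\|_1\le\|h\|_1+\|\hat f_j-f_j\|_2\le C\omega_jL^{-1/4}.$$

This is (2) with $\delta=w_j^s/2\asymp\omega_j$. By (3), both measures of miscoverage are at most $CL^{-1/4}$ on $G$. Proposition 1 now gives (15). $\blacksquare$

### 5.3 Proof of Lemma 1

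For a 1-periodic function, a Hölder condition need only be checked at distances at most one, so its exponent can be lowered without changing $M$. If a derivative $f^{(i)}$ with $i\ge1$ satisfies such a condition, it has a zero by Rolle's theorem and is therefore bounded by $M$. Then $f^{(i-1)}$ is $M$-Lipschitz. Repeating these two steps shows that $\Lambda(\beta,M)\subset\Lambda(\beta',M)$ for $0<\beta'\le\beta$.

*Proof of (6).* Since the translates of $\phi$ sum to one,

$$f_n(x)-f(x)=\sum_{i\in\mathbb Z}[f(i/n)-f(x)]\,\phi(nx-i).$$

Only boundedly many terms are nonzero, and they have $|i/n-x|\le C/n$. Now use $f\in\Lambda(\beta_0\wedge1,M)$.

*Proof of (7).* Let $\Psi(x)=2^{l/2}\psi(2^lx-k)$ on $\mathbb R$. Unfolding the periodization gives

$$\bar\theta_{lk}=\sum_{i\in\mathbb Z}g_if(i/n),\qquad g_i=\int\phi(nx-i)\Psi(x)\,dx.$$

Here $\sum_i|g_i|\le C2^{-l/2}$, and $g_i=0$ unless $|i/n-k2^{-l}|\le C2^{-l}$. Because $l<J$, we also have $\Psi(x)=n\sum_ig_i\phi(nx-i)$. So for each polynomial $q$ of degree at most $s$,

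$$0=\int q\Psi=\sum_ig_i\tilde q(i/n),\qquad\text{where }\tilde q(x)=\int q(x+y/n)\phi(y)\,dy.$$

The linear map $q\mapsto\tilde q$ preserves leading terms, so it is a bijection on these polynomials. The weights $g_i$ therefore annihilate all of them. Subtract from $f$ its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $k2^{-l}$. The remainder at $x$ is at most $M|x-k2^{-l}|^\beta$ in absolute value, and (7) follows.

*Proof of (8).* Put $F(x)=M^{-1}2^{\beta_0l}f(2^{-l}(x+k))$. This function satisfies the Lipschitz condition of order $\beta_0$ with constant one, and $\theta_{lk}=M2^{-(\beta_0+1/2)l}\int F\psi$. By (5), it suffices to find a polynomial $q$ of degree at most $s$ with

$$|F(x)-q(x)|\le\rho(x):=2^{\beta_0-1}(|x|\vee1)^{2\beta_0}.$$

If $\beta_0\ge1$, the Taylor polynomial of degree $\lfloor\beta_0\rfloor$ at zero works, since its remainder is at most $|x|^{\beta_0}$. If $\beta_0<1$, then for all $x$ and $y$,

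$$|F(x)-F(y)|\le|x-y|^{\beta_0}\le\big[2(|x|\vee1)(|y|\vee1)\big]^{\beta_0}\le\rho(x)+\rho(y).$$

Thus $\sup(F-\rho)\le\inf(F+\rho)$, and any constant $q$ between these two numbers works. $\blacksquare$
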